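# Reverse Diffusion Sequential Monte Carlo Follows the Harmonic Mean of Its Marginal Estimates

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse Diffusion Sequential Monte Carlo (RDSMC) resamples $N$ particles along $T$ steps of a reverse diffusion, using unbiased estimates of the noised marginals. It is consistent as $N\to\infty$ with $T$ fixed. We ask what it samples when the time grid is refined instead. For bounded smooth perturbations of a Gaussian, we prove that its output is within $O(N^{-1/2}+N/T)$ in total variation of a reverse diffusion driven by the score of the *harmonic mean* of the marginal estimator. The score estimator does not appear in this limit. With $M$ inner importance samples, the limit misses the target by $\Theta(1/M)$ for every nonconstant perturbation that flattens at infinity. The property that removes this error is unbiasedness of the *reciprocal* of the estimate, which gives error $O(N^{-1/2})$ on arbitrarily fine grids. We also give a correction, based on the inner effective sample size, that lowers the limiting error to $O(M^{-2})$ with no further target evaluations.

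## 1 Introduction

Many tasks in statistics and physics require samples from a density known only up to a constant. Diffusion models [2] suggest reversing a noising process that turns the target into a Gaussian. Training-free versions of this idea estimate the required score by an inner Monte Carlo procedure [3, 4], and so carry both discretization error and estimation error.

Wu et al. [1] correct both errors with RDSMC. Their inner procedure also returns an unbiased estimate $\hat\pi_t$ of the noised marginal, and an outer sequential Monte Carlo (SMC) loop resamples according to ratios of these estimates. Unbiasedness makes each intermediate target agree with the ideal one after the inner randomness is integrated out. This *exact approximation* property is the design principle of the method.

The existing guarantee fixes $T$ and sends $N$ to infinity. The usual way to improve a diffusion sampler, however, is to take smaller steps. The noise in $\hat\pi_t$ is drawn afresh at each step and does not shrink with the step size. It is therefore unclear whether RDSMC has a small-step limit, or whether exact approximation still helps there.

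We identify the limit for $1\ll N\ll T$. The particles form a tight cloud, and resampling pushes the cloud toward regions where the estimator is less noisy. The selection pressure per step has order $1/N$, and it acts on a cloud whose variance has order $N/T$. Over $T$ steps, this produces a displacement of order one. Its effect is exactly to replace the mean of $\hat\pi_t$ by its harmonic mean.

Our contributions are the following.

- We prove a nonasymptotic total variation bound between RDSMC and an explicit *harmonic reverse diffusion* (Theorem 1).
- We show that this diffusion has the wrong terminal law for an unbiased importance sampling estimator. The error has exact order $1/M$ for a fixed target, and can be arbitrarily close to one for a fixed $M$ (Proposition 1).
- We show that an estimator with an unbiased reciprocal needs a number of particles that does not grow with $T$ (Corollary 1). We give an exact construction and a cheap approximate one (Propositions 2 and 3).

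## 2 Background

**Diffusion models.** We let time run in the sampling direction, from noise at $t=0$ to the target at $t=1$. This is opposite to the convention of [1]. Let $\phi$ be the standard Gaussian density on $\mathbb R^d$. The variance-preserving schedule with rate $\beta_t$ has the Ornstein–Uhlenbeck (OU) generator and kernels

$$\mathcal L_t=\tfrac{\beta_t}{2}(\Delta-x\cdot\nabla),\qquad P_{t,t'}(x,\cdot)=\mathcal N\big(\rho_{t,t'}x,\,(1-\rho_{t,t'}^2)I\big),\qquad \rho_{t,t'}=e^{-\frac12\int_t^{t'}\beta_r\,dr}.$$

These kernels are reversible with respect to $\phi$. Put $\alpha_t=\rho_{t,1}$ and $\sigma_t^2=1-\alpha_t^2$. We write the target as $\pi=\phi e^V/Z$. Its noised marginals satisfy $Z\pi_t=\phi\,m_t$, where $m_t=P_{t,1}e^V$. The reverse diffusion

$$dX_t=\beta_t\big(\tfrac12X_t+\nabla\log\pi_t(X_t)\big)dt+\sqrt{\beta_t}\,dB_t,\qquad X_0\sim\pi_0,\tag{1}$$

has terminal law $\pi$.

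**Reverse Diffusion SMC.** Given a position $x$ and a random seed $u$, the inner procedure returns a score estimate $s_t(x,u)$ and a marginal estimate $\hat\pi_t(x,u)=\phi(x)\hat m_t(x,u)$. The law of the seed does not depend on $x$. At time one the estimate is exact, so $\hat m_1=e^V$.

Let $\delta=1/T$ and $t_k=k\delta$. A subscript $k$ or $T$ abbreviates $t_k$ or $t_T$, and $P_k=P_{t_k,t_{k+1}}$. Algorithm 1 of [1] draws $N$ points from $\phi$ with independent seeds, weights them by $\hat m_0$, and resamples. For $k=0,\dots,T-1$, it then updates the particles $(x_j,u_j)_{j\le N}$ as follows.

1. Propagate with independent standard Gaussians $\xi_j$:
$$y_j=x_j+\beta_k\delta\big(\tfrac12x_j+s_k(x_j,u_j)\big)+\sqrt{\beta_k\delta}\,\xi_j.\tag{2}$$
We call this proposal density $q_k$.
2. Draw fresh seeds $v_j$ and compute the weights
$$w_j=\frac{\hat m_{k+1}(y_j,v_j)}{\hat m_k(x_j,u_j)}\cdot\frac{P_k(y_j\mid x_j)}{q_k(y_j\mid x_j,u_j)}.\tag{3}$$
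3. Draw $A_1,\dots,A_N$ independently with probabilities $p_j\propto w_j$. The new particles are $(y_{A_i},v_{A_i})_{i\le N}$.

By reversibility, (3) equals the weight used in [1]. We write $\pi_{N,T}$ for the law of one final particle. Equivalently, it is the expectation of the final weighted empirical measure.

## 3 Method

We first define the limiting diffusion, then explain why it arises, and finally state the guarantee. The estimator $\hat\pi_t$ need not be unbiased in this section.

### 3.1 Harmonic reverse diffusion

The harmonic mean of the marginal estimator is

$$H_t(x)=\frac1{\mathbb E_u[1/\hat\pi_t(x,u)]}=\phi(x)h_t(x),\qquad h_t(x)=\frac1{\mathbb E_u[1/\hat m_t(x,u)]}.\tag{4}$$

The *harmonic reverse diffusion* is (1) with $H_t$ in place of $\pi_t$:

$$dX_t=\beta_t\big(\tfrac12X_t+\nabla\log H_t(X_t)\big)dt+\sqrt{\beta_t}\,dB_t,\qquad X_0\sim H_0\Big/\!\int H_0.\tag{5}$$

We denote the law of $X_1$ by $\pi^H$. Although $H_1=Z\pi$, the functions $H_t$ need not be the marginals of a noising process. The discrepancy is measured by the residual

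$$U_t=(\partial_t+\mathcal L_t)h_t\,/\,h_t.\tag{6}$$

### 3.2 Harmonic weights

A particle whose estimate was too large is penalized at the next step, when that estimate enters the denominator of (3). We anticipate this penalty by giving each particle a *value*

$$a_k(x,u)=h_k(x)/\hat m_k(x,u).$$

Let $\mu_k$ be the empirical measure of the positions after the resampling at step $k$, weighted in proportion to these values. This weighting is used only in the analysis. At the last step, all values equal one.

*Observation 1.* Let $a_j=a_k(x_j,u_j)$ and $b_j=a_{k+1}(y_j,v_j)$ be the old and new values. Then

$$w_j=\frac{a_jR_j}{b_j},\qquad R_j=\frac{h_{k+1}(y_j)\,P_k(y_j\mid x_j)}{h_k(x_j)\,q_k(y_j\mid x_j,u_j)}.\tag{7}$$

The factor $R_j$ turns the proposal into a transition of (5), tilted by $\exp\int U$. This tilt is nearly constant across a tight cloud, so normalization removes it.

*Observation 2.* To leading order, resampling changes the expected mass of particle $j$, relative to that of particle $l$, by an amount proportional to $-(b_j-b_l)/N$. The factorization (7) holds for any positive function $h$. Only the harmonic mean, up to a constant factor, makes $\mathbb E\,b_j$ independent of the position and so cancels this term.

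These observations identify the limit but do not prove convergence. The next term has order $N^{-2}$ times the *standard deviation* of the cloud. Summing its absolute value over all steps gives a bound that diverges as $T\to\infty$. The main step of the proof is a contraction argument that controls this term by exchanging the seeds of two particles.

### 3.3 Theoretical guarantee

**Theorem 1 (Informal).** *Suppose the estimators are bounded and smooth, and let $\kappa$ bound the residual $U$ and its Lipschitz constant. Then, for $T\ge\max\{T_0,\log^2N\}$,*

$$\|\pi_{N,T}-\pi^H\|_{\rm TV}\le C\Big(\frac1{\sqrt N}+\kappa\frac NT\Big),\qquad\qquad \|\pi_{N,T}-\pi\|_{\rm TV}\le C\,\frac TN.$$

The formal statement and proof are in Appendix A. The second bound has the classical order and is included for comparison. Together they show that the same algorithm converges to $\pi$ along $N=T^2$ and to $\pi^H$ along $N=\lceil\sqrt T\rceil$. Neither limit depends on the score estimator.

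**Corollary 1.** *Under the same assumptions, suppose that $\mathbb E_u[1/\hat\pi_t(x,u)]=1/(Z\pi_t(x))$ for all $t$ and $x$. Then $\|\pi_{N,T}-\pi\|_{\rm TV}\le CN^{-1/2}$ for every $T\ge\max\{T_0,\log^2N\}$.*

Indeed, in this case $h=m$, so $U=0$ and (5) coincides with (1).

## 4 Related works

**SMC with estimated weights.** Nested SMC [5], random-weight SMC [10] and Monte Carlo twisting [11] are justified by unbiasedness and by limit theorems in $N$. The guarantee of [1] is of this kind. Gleich and Schmidler [12] use ratios of Monte Carlo estimates, as in (3), for diffusion guidance, and they also base their design on unbiasedness. Our results show that a different moment of the estimator determines the output when resampling is frequent.

**Dependence on the number of steps.** Bias bounds of order $T/N$ are classical [8]. Strasman et al. [6] give nonasymptotic bounds for diffusion SMC that combine particle error with model error. Zhu et al. [7] give a Brownian example in which multinomial resampling has total variation error $\Theta(T/N)$ for $2\le T\le N$. We treat the complementary regime $N\ll T$, identify the law being sampled, and give a condition under which the dependence on $T$ disappears.

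Chopin et al. [9] obtain continuous-time limits at fixed $N$ when the weights tend to one, and note that multinomial resampling falls outside their theory. Here the weights remain random at order one, and the limit is a single diffusion.

**Noise-induced selection.** The mechanism has a counterpart in population genetics. Gillespie [13] showed that variance in offspring number is selected against with strength $1/N$. Champagnat and Lambert [14] and Bhat [15] derive diffusions for the dominant trait of a finite population when mutations are rare. Our values are a form of Fisher's reproductive value [17], and Lemma 4 is an analogue of Moran's wandering distributions [16]. In RDSMC, every particle mutates at every step and passes its weight noise to its offspring. To our knowledge, the harmonic mean limit and its error bound are new.

## 5 Examples

We work out three estimators analytically; the proofs are in Appendix B. Throughout, $\beta$ is positive and Lipschitz, and $V$ and its first three derivatives are bounded and continuous. Constants in this section may depend on $V$, $\beta$ and $d$. The seed contains independent standard Gaussians $\omega_i$, and we set

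$$\zeta_i=\alpha_tx+\sigma_t\omega_i,\qquad W_i=e^{V(\zeta_i)}.$$

### 5.1 Importance sampling

Take the importance sampler of [1, Algorithm 2] with proposal $\mathcal N(\alpha_tx,\sigma_t^2I)$, together with the mixed score identity stated there. This gives

$$\hat m_t=\bar W=\frac1M\sum_{i=1}^MW_i,\qquad s_t=-x+\alpha_t\sum_{i=1}^M\bar w_i\nabla V(\zeta_i),\qquad \bar w_i=\frac{W_i}{M\bar W}.\tag{8}$$

The marginal estimate is unbiased, so the exact approximation property holds.

**Proposition 1.** *The estimator (8) satisfies the assumptions of Theorem 1. Moreover:*

*(i) If $V$ is nonconstant and $\nabla V\to0$ at infinity, there are $c,C>0$ such that, for all $M\ge1$,*
$$c/M\le\|\pi^H-\pi\|_{\rm TV}\le C/M.$$

*(ii) For every $M$, the supremum of $\|\pi^H-\pi\|_{\rm TV}$ over smooth compactly supported $V$ equals one.*

In case (i), Theorem 1 shows that the error of RDSMC is at least $c/(2M)$ throughout a range $N_0\le N\le c'T$, where $N_0$ and $c'$ do not depend on $T$. Adding particles starts to remove this error only once $N$ is of order $T$.

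### 5.2 An effective sample size correction

The inner effective sample size is $\mathrm{ESS}=1/\sum_i\bar w_i^2$. Keep the score estimate in (8) and use

$$\hat m_t=\bar W\Big(1+\frac1{\mathrm{ESS}}-\frac1M\Big).\tag{9}$$

This estimate is biased upward, and it uses the same target evaluations as (8).

**Proposition 2.** *The estimator (9) satisfies the assumptions of Theorem 1, and $\|\pi^H-\pi\|_{\rm TV}\le C/M^2$.*

### 5.3 An estimator with unbiased reciprocal

We use the randomly truncated geometric series of Booth [18] and Moka et al. [19]. Suppose $V_-\le V\le V_+$, and put $\varrho=\frac12e^{V_--V_+}$. Add to the seed an independent integer $n^*$ with $\mathbb P(n^*\ge n)=(1-\varrho)^n$. For $t<1$, set

$$\frac1{\hat m_t}=e^{-V_+}\sum_{n=0}^{n^*}\ \prod_{i=1}^n\frac{1-e^{-V_+}W_i}{1-\varrho},\qquad s_t=-x.\tag{10}$$

**Proposition 3.** *The estimator (10) has finite expected cost and satisfies the hypotheses of Corollary 1.*

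The rejection estimator of [1, Algorithm 4] is presented there as unbiased. Its number of trials is negative binomial, so it is in fact the reciprocal that is unbiased. It therefore has the moment that Corollary 1 requires, although it does not meet our regularity assumptions.

## 6 Discussion

On fine grids, RDSMC follows the harmonic mean of its marginal estimates. An unbiased estimator then leaves an error that a growing population of size $o(T)$ does not remove. An estimator with an unbiased reciprocal leaves no such error.

**Limitations and future work.** We analyze multinomial resampling at every step, which is the version treated by the theorem of [1]. Their experiments use adaptive systematic resampling with $N\gg T$, and we draw no conclusion about those runs. Our assumptions exclude unbounded perturbations and inner samplers with accept–reject steps, and our constants can be large. We do not claim that the rate $N^{-1/2}$ is sharp, and we do not identify the limit when $N/T$ tends to a positive constant.

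## Appendix A. Theoretical guarantees

**Theorem 2 (Formal version of Theorem 1).** *Assume that, for some $K\ge1$ and $\kappa\in[0,K]$:*

*(a) $\beta$ is $K$-Lipschitz and $K^{-1}\le\beta_t\le K$;*

*(b) $\hat m_1=e^V$, and for all $t,x,u$ we have $|s_t(x,u)+x|\le K$ and $|\log\hat m_t(x,u)|\le K$, and $\log\hat m_t(\cdot,u)$ is $K$-Lipschitz;*

*(c) $h\in C^{1,2}([0,1]\times\mathbb R^d)$, each $\nabla\log h_t$ is $K$-Lipschitz, and each $U_t$ is bounded by $\kappa$ and $\kappa$-Lipschitz.*

*Then there are $C$ and $T_0$, depending only on $d$ and $K$, such that for all $N\ge1$ and $T\ge\max\{T_0,\log^2N\}$:*

*(i) $\|\pi_{N,T}-\pi^H\|_{\rm TV}\le C(N^{-1/2}+\kappa N/T)$;*

*(ii) $\|\pi_{N,T}-\pi\|_{\rm TV}\le CT/N$.*

The bounds in (b) play the role of the boundedness and compact support assumptions in [1]. Appendix B verifies (b) and (c) for our examples.

Throughout the proof, $c,C>0$ and all implicit constants depend only on $d$ and $K$. By enlarging $C$, we may assume that $N$ exceeds any such constant. Fix a measurable $f$ with $|f|\le1$.

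### A.1 The limiting diffusion

By (b), $|\log h|\le K$ and $|\nabla\log h|\le K$. Equation (5) is the OU equation with the additional bounded drift $\beta_t\nabla\log h_t$. By Itô's formula and Girsanov's theorem, its density with respect to the OU law on $[t,t']$, from the same starting point, is

$$\frac{h_{t'}(X_{t'})}{h_t(X_t)}\exp\Big(-\int_t^{t'}U_r(X_r)\,dr\Big).\tag{11}$$

Writing $\mathbb E^H$ for expectation under (5), we obtain, for bounded $F$,

$$\int P_k(x,dy)\frac{h_{k+1}(y)}{h_k(x)}F(y)=\mathbb E^H\Big[e^{\int_{t_k}^{t_{k+1}}U_r(X_r)dr}F(X_{t_{k+1}})\,\Big|\,X_{t_k}=x\Big].\tag{12}$$

Let $f_k(x)=\mathbb E^H[f(X_1)\mid X_{t_k}=x]$. For $k<T$, this function is Lipschitz with constant

$$L_k=C(1-t_k)^{-1/2}\ge1,\qquad\text{and}\qquad\sum_{k<T}L_k\le CT.$$

To see this, start $X$ from $x$ at time $t_k$. The process $X_r+\frac{1-r}{1-t_k}(x'-x)$ starts from $x'$ and ends at $X_1$. It solves (5) with an extra drift of size at most $C|x-x'|/(1-t_k)$. Girsanov's theorem and Pinsker's inequality give the claim.

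### A.2 Estimates for one particle

We make two reductions.

First, we condition every initial draw and every $\xi_j$ to have norm at most $\sqrt T$, leaving the weight formulas unchanged. This changes $\pi_{N,T}$ by at most $CNTe^{-T/4}\le C/N$, because $N\le e^{\sqrt T}$. For the same reason, $e^{-cT}\le C\delta/N$.

Second, we divide all positions at step $k$ by $\rho_{0,t_k}\in[e^{-K/2},1]$, keeping the same names for all functions. This removes the linear drift and changes Lipschitz constants by bounded factors.

In the following lemma, one particle $(x,u)$ at step $k$ moves to $y$, and $R$ is as in (7). Expectations are over $\xi$. We put $\epsilon=\sqrt\delta(1+|\xi|)$, so that $\epsilon\le2$ and $\mathbb E\epsilon^2\le C\delta$.

**Lemma 1.** *The values $a_k$ lie in $[c,C]$, are $C$-Lipschitz in $x$, and have mean one over the seed. In addition:*

*(P1) $R\in[c,C]$, $\ |R-1|+|y-x|\le C\epsilon$, and $|\mathbb ER-1|+|\mathbb Ey-x|\le C\delta$.*

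*(P2) $\mathbb ER=G_k(x)+O(\delta/N)$, where $G_k-1$ is bounded by $C\kappa\delta$ and is $C\kappa\delta$-Lipschitz.*

*(P3) $|\mathbb E[R(f_{k+1}(y)-f_k(x))]|\le C(\kappa\delta+\delta/N)$.*

*(P4) If $k\le T-2$ and $L=L_{k+1}$, the bound in (P3) can be replaced by $CL(\kappa\delta^{3/2}+\delta/N)$. Moreover,*
$$|f_{k+1}(y)-f_k(x)|\le CL\epsilon,\qquad|\mathbb Ef_{k+1}(y)-f_k(x)|\le CL\delta.$$

**Proof.** The claims about $a_k$ follow from (b) and (4). For the rest, we compute in the original coordinates, with $\rho=\rho_{t_k,t_{k+1}}$.

Each truncated step increases $|x|$ by at most $C$, so $|x|\le CT$. Since $\rho=1-\beta_k\delta/2+O(\delta^2)$,

$$y-\rho x=\sqrt{\beta_k\delta}\,\xi+O(\delta),\qquad1-\rho^2=\beta_k\delta\,(1+O(\delta)).$$

As $\xi$ is symmetric, this gives the bounds on the increment. It also gives

$$|\log(P_k/q_k)|\le C(\delta+\sqrt\delta|\xi|+\delta|\xi|^2)\le C\epsilon.$$

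Let $G_k(x)$ be the quantity (12) with $F=1$. Its bounds follow from (c) and the synchronous coupling of (5). We have

$$h_k(x)G_k(x)=P_kh_{k+1}(x)=h_{k+1}(\rho x)(1+O(\sqrt\delta)),$$

and hence $|\log R|\le C\epsilon$.

Without truncation, $\mathbb E[RF(y)]$ equals (12). Truncation changes it by at most $Ce^{-cT}\sup|F|$. This is because $R\le CP_k/q_k$ everywhere, while $|\xi|>\sqrt T$ implies $|y-\rho x|\ge c$, an event of $P_k$-probability at most $Ce^{-cT}$. This proves (P1) and (P2).

Now take $F=f_{k+1}-f_k(x)$, which has mean zero under the transition of (5). Then (12) is at most $C\kappa\delta\,\mathbb E^H|F(X_{t_{k+1}})|$ in absolute value, which gives (P3).

For $k\le T-2$, the estimate $\mathbb E^H|X_{t_{k+1}}-\rho x|\le C\sqrt\delta$ implies $|F(y')|\le L(|y'-\rho x|+C\sqrt\delta)$ for all $y'$. This gives the first two claims of (P4). The last follows from $\mathbb EF=\mathbb E[RF]-\mathbb E[(R-1)F]$. ∎

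### A.3 Propagation

Fix a step $k$. We write $\mathbb E_k$ for expectation given the particles at step $k$. We write $\mathbb E_v$ for integration over the fresh seeds only, and $\mathbb E_A$ for integration over the ancestors only. Put

$$\mu_j=\frac{a_j}{\sum_na_n},\qquad\gamma_j=a_jR_j,\qquad\nu_j=\frac{\gamma_j}{\sum_n\gamma_n},\qquad\bar b=\sum_np_nb_n,\qquad F_j=f_{k+1}(y_j).$$

Here $i,j,l,n$ always index particles. By (7),

$$\nu_j=p_jb_j/\bar b,\qquad1/\bar b=\sum_n\nu_n/b_n.$$

All of $\mu_j,\nu_j,p_j$ lie in $[c/N,C/N]$, and $\nu$ does not depend on the fresh seeds. We write $\nu(F)=\sum_j\nu_jF_j$, and similarly $\nu(b)$. The spread of the cloud is

$$D_k=\mathbb E\sum_{j,l}\mu_j\mu_l|x_j-x_l|^2.$$

**Lemma 2.** *For $k\le T-2$,*
$$|\mathbb E\nu(F)-\mathbb E\mu_k(f_k)|\le CL_{k+1}\big(\kappa\delta D_k+\kappa\delta^{3/2}+\delta/N\big).\tag{13}$$
*For every $k\le T-1$,*
$$|\mathbb E\mu_{k+1}(f_{k+1})-\mathbb E\mu_k(f_k)|\le C(\kappa\delta+1/N),\qquad|\mathbb E\mu_0(f_0)-\pi^H(f)|\le C/N.\tag{14}$$

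**Proof.** If $S\ge c$ and $|Y|\le CS$, then

$$\big|\mathbb E[Y/S]-\mathbb EY/\mathbb ES\big|\le C\big(|\mathrm{Cov}(Y,S)|+\mathrm{Var}\,S\big).\tag{15}$$

This follows from the identity $\frac1S=\frac1{\bar S}-\frac{S-\bar S}{\bar S^2}+\frac{(S-\bar S)^2}{\bar S^2S}$ with $\bar S=\mathbb ES$.

Apply (15) under $\mathbb E_k$ to

$$Y=\sum_j\mu_jR_j\big(F_j-\mu_k(f_k)\big),\qquad S=\sum_j\mu_jR_j,$$

so that $Y/S=\nu(F)-\mu_k(f_k)$. The summands are conditionally independent. With $L=L_{k+1}$, (P1) and (P4) give $\mathrm{Var}\,S\le C\delta/N$ and $\mathrm{Var}\,Y\le CL^2\delta/N$. By (P2) and (P4),

$$\mathbb E_kY=\mathrm{Cov}_{\mu_k}(G_k,f_k)+O\big(L(\kappa\delta^{3/2}+\delta/N)\big).$$

The covariance is at most $C\kappa\delta L\sum_{j,l}\mu_j\mu_l|x_j-x_l|^2$ in absolute value. This proves (13).

Boundedness alone gives $\mathrm{Var}\,Y+\mathrm{Var}\,S\le C/N$, and (P2) and (P3) give $|\mathbb E_kY|\le C(\kappa\delta+1/N)$. Next,

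$$\mu_{k+1}(f_{k+1})=\sum_ib_{A_i}F_{A_i}\Big/\sum_ib_{A_i}$$

is a ratio of averages of conditionally independent bounded terms, and the ratio of their means is $\nu(F)$. A second use of (15) gives the first bound in (14).

At initialization, the corresponding ratio of means is $\sum_jh_0(y_j)f_0(y_j)/\sum_jh_0(y_j)$, where the $y_j$ are the initial draws. Two uses of (15) give the second bound. ∎

**Proof of Theorem 2(ii).** The proof of (14) used only (P2), (P3) and the bounds $a,R\in[c,C]$. Replace $h$ by $m$, and replace (5) by the Markov chain with kernels $P_k(x,dy)m_{k+1}(y)/m_k(x)$. This chain carries $\pi_0$ to $\pi$. Since $P_km_{k+1}=m_k$ and $|\log m|\le K$, the same properties hold with $\kappa=0$. Summing (14) over $k$ proves the claim. ∎

### A.4 Collapse of the cloud

Let $\theta_j=\sum_{i:A_i=j}b_j\big/\sum_ib_{A_i}$ be the mass that $\mu_{k+1}$ gives to the offspring of $j$.

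**Lemma 3.** *For $j\ne l$,*
$$\mathbb E_A[\theta_j\theta_l]=\nu_j\nu_l\Big(1+\frac{3\nu(b)-2b_j-2b_l}{N\bar b}+O(N^{-3/2})\Big).$$

**Proof.** By exchangeability of the draws, the left side equals $\nu_j\nu_l(1-1/N)\,\mathbb E_A(1+\Xi)^{-2}$, where

$$1+\Xi=\frac{b_j+b_l+\sum_{i\ge3}b_{A_i}}{N\bar b}\ge c.$$

The moments of $\Xi$ are

$$\mathbb E_A\Xi=\frac{b_j+b_l-2\bar b}{N\bar b},\qquad\mathbb E_A\Xi^2=\frac{\nu(b)/\bar b-1}N+O(N^{-2}),\qquad\mathbb E_A|\Xi|^3=O(N^{-3/2}).$$

Substitute these into $(1+\Xi)^{-2}=1-2\Xi+3\Xi^2+O(|\Xi|^3)$. ∎

**Lemma 4.** *We have $D_k\le C(e^{-k/(2N)}+N\delta)$, and*
$$\sum_{k=0}^{T-2}L_{k+1}(D_k+\delta)\le CN.\tag{16}$$

**Proof.** Under $\mathbb E_v$, the $b_n$ are independent with mean one. Since $1/\bar b=\sum_n\nu_n/b_n$, it follows that

$$\mathbb E_v[b_j/\bar b]=\mathbb E_v[1/\bar b]+O(1/N)\quad\text{for every }j.$$

Jensen's inequality gives $\mathbb E_v[1/\bar b]\ge1$. For large $N$, Lemma 3 therefore yields

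$$\mathbb E_v\mathbb E_A[\theta_j\theta_l]\le\big(1-\tfrac1{2N}\big)\nu_j\nu_l.$$

Write $\nu_j\nu_l=\mu_j\mu_l\Pi$, where $\Pi=R_jR_l/S^2$ and $S=\sum_n\mu_nR_n$. Taylor expansion and (P1) give $|\mathbb E_k\Pi-1|+\mathbb E_k(\Pi-1)^2\le C\delta$. Consequently $|\mathbb E_k[\Pi(y_n-x_n)]|\le C\delta$ for $n=j,l$. Expanding the square, we obtain

$$\mathbb E_k\big[\Pi|y_j-y_l|^2\big]\le(1+C\delta)|x_j-x_l|^2+C\delta.$$

Since $D_{k+1}=\mathbb E\sum_{j\ne l}\theta_j\theta_l|y_j-y_l|^2$, this gives

$$D_{k+1}\le\big(1-\tfrac1{2N}\big)(1+C\delta)D_k+C\delta.$$

We have $D_0\le C$ and $(1+C\delta)^T\le e^C$, so the first claim follows by iteration.

For (16), the terms of size $N\delta$ contribute at most $CN$. The exponential terms contribute at most $CN$ over $k\le T/2$, where $L_{k+1}\le C$. Over the remaining steps they contribute at most $CTe^{-T/(4N)}\le CN$. ∎

### A.5 The resampling bias

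We compare each step with a step *frozen* at a point $z$. In the frozen step, $\gamma_n$ is replaced by $a_k(z,u_n)$ and $b_n$ by $a_{k+1}(z,v_n)$. The vectors $\nu$ and $p$ then become

$$\mu_n^z\propto a_k(z,u_n),\qquad p_n^z\propto a_k(z,u_n)/a_{k+1}(z,v_n).$$

We usually freeze at the mean position $z_k=N^{-1}\sum_nx_n$. Put $e_n=|x_n-z_k|+\epsilon_n$ and $\bar e^2=N^{-1}\sum_ne_n^2$. Freezing at $z=z_k$ changes $\gamma_n$ and $b_n$ by at most $Ce_n$. Hence, for $k\le T-2$,

$$N|\nu_n-\mu_n^z|+N|p_n-p_n^z|\le C(e_n+\bar e),\qquad|F_j-F_l|\le CL_{k+1}(e_j+e_l),\qquad\mathbb E\bar e^2\le C(D_k+\delta).\tag{17}$$

For an array of functions $\chi=(\chi_{jl}(z,\mathbf u))_{j\ne l}$, where $\mathbf u=(u_1,\dots,u_N)$, define

$$J_k(\chi)=\mathbb E\sum_{j\ne l}\mu_j^{z_k}\mu_l^{z_k}\,\chi_{jl}(z_k,\mathbf u)\,\big(f_k(x_j)-f_k(x_l)\big).$$

Let $J_k^*$ be the supremum of $|J_k(\chi)|$ over *admissible* arrays. These are the arrays whose entries are bounded by one and are $\lambda\sqrt N$-Lipschitz in $z$. The constant $\lambda\ge1$ is chosen in Lemma 6. Clearly $J_k^*\le2$.

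**Lemma 5.** *For $k\le T-2$,*
$$|\mathbb E\mu_{k+1}(f_{k+1})-\mathbb E\nu(F)|\le CN^{-2}\big(J_k^*+L_{k+1}(D_k+\delta)\big).$$

**Proof.** *An exact formula.* Let $\Sigma=\sum_{i\ge2}b_{A_i}$. Then $\mathbb E_A\theta_j=\nu_jr_j$, where $r_j=N\bar b\,\mathbb E_A(b_j+\Sigma)^{-1}$. Since $\sum_j\nu_jr_j=1$,

$$\mathbb E_A\mu_{k+1}(f_{k+1})-\nu(F)=\mathrm{Cov}_\nu(r,F)=-\frac1{2N}\sum_{j\ne l}\nu_j\nu_l(F_j-F_l)(b_j-b_l)\Theta_{jl},\tag{18}$$

where

$$\Theta_{jl}=\bar b\,\mathbb E_A\frac{N^2}{(b_j+\Sigma)(b_l+\Sigma)}=\bar b\int_0^\infty\!\!\!\int_0^\infty e^{-(\tau b_j+\tau'b_l)/N}\Lambda(\tau+\tau')^{N-1}d\tau\,d\tau'$$

and $\Lambda(\tau)=\sum_np_ne^{-\tau b_n/N}$.

*Derivative bounds.* View $\Theta_{jl}$ as a function of $(\gamma_n,b_n)_n\in[c,C]^{2N}$. Let $\partial_n$ denote a derivative in $\gamma_n$ or in $b_n$. We claim that

$$|\partial_n\Theta_{jl}|\le C/N,\qquad|\partial_n\partial_{n'}\Theta_{jl}|\le C/N^2\quad(n\ne n').\tag{19}$$

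The factor $\bar b$ obeys these bounds, because it is a ratio of averages of one-particle functions with bounded derivatives. The same is true, up to a factor $1+\tau$, of

$$N(1-\Lambda(\tau))=\frac{\sum_n(\gamma_n/b_n)\,N(1-e^{-\tau b_n/N})}{\sum_n\gamma_n/b_n}.$$

Also $\Lambda(\tau)^{N-3}\le e^{-c\tau}$ for $N\ge4$. By the chain rule, $\Lambda(\tau)^{N-1}$ obeys the bounds (19) up to a factor $(1+\tau)^2e^{-c\tau}$. Each derivative of the remaining exponential contributes a factor at most $(\tau+\tau')/N$. Integration proves (19).

*Cancellation.* Let $\Theta_{jl}^\circ$ be $\Theta_{jl}$ with $b_j$ and $b_l$ set to one. It does not depend on $v_j$ or $v_l$. Because $\mathbb E_vb_j=\mathbb E_vb_l=1$,

$$\Psi_{jl}:=N\,\mathbb E_v\big[(b_j-b_l)\Theta_{jl}\big]=\mathbb E_v\big[(b_j-b_l)\,N(\Theta_{jl}-\Theta_{jl}^\circ)\big].$$

By (19), $N(\Theta_{jl}-\Theta_{jl}^\circ)$ is bounded by $C$. Its derivative $\partial_n$ is bounded by $C$ for $n\in\{j,l\}$, and by $C/N$ otherwise.

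Let $\psi_{jl}(z,\mathbf u)$ be the value of $\Psi_{jl}$ in the step frozen at $z$. The preceding bounds show that $\psi_{jl}$ is bounded by $C$ and is $C$-Lipschitz in $z$. They also give

$$|\Psi_{jl}-\psi_{jl}(z_k,\mathbf u)|\le C(e_j+e_l+\bar e).$$

*Freezing.* The expectation of (18) is

$$-\frac1{2N^2}\,\mathbb E\sum_{j\ne l}\nu_j\nu_l\Psi_{jl}(F_j-F_l).$$

By (17), replacing $\nu_j\nu_l\Psi_{jl}$ by $\mu_j^{z_k}\mu_l^{z_k}\psi_{jl}$ changes the expected sum by at most $CL_{k+1}(D_k+\delta)$. The new coefficients are known at step $k$. By (P4), we may therefore replace each $F_j$ by $f_k(x_j)$ at cost $CL_{k+1}\delta$. The result is $J_k(\psi)$, and $|J_k(\psi)|\le CJ_k^*$. ∎

### A.6 Contraction by exchanging seeds

The quantity $J_k^*$ measures how much the seeds reveal about the relative positions of the particles. The next lemma shows that this information decays in a bounded number of steps, although the cloud needs order $N$ steps to collapse.

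**Lemma 6.** *For a suitable $\lambda$ and all $k\le T-2$,*
$$J_{k+1}^*\le(1-c)J_k^*+C\sqrt N\,L_{k+1}(D_k+\delta).$$

**Proof.** Let $\chi$ be admissible and write $L=L_{k+1}$. For a seed vector $\mathbf u'$, put

$$\Omega_{ii'}(z,\mathbf u')=\frac{a_{k+1}(z,u_i')\,a_{k+1}(z,u_{i'}')}{\big(\sum_na_{k+1}(z,u_n')\big)^2}\,\chi_{ii'}(z,\mathbf u').$$

With $\mathbf v_A=(v_{A_1},\dots,v_{A_N})$, we have $J_{k+1}(\chi)=\mathbb E\Phi(z_{k+1})$, where

$$\Phi(z)=\sum_{i\ne i'}\Omega_{ii'}(z,\mathbf v_A)\,(F_{A_i}-F_{A_{i'}}).$$

*Step 1: freezing.* Let $\tilde e=N^{-1}\sum_ie_{A_i}$. Then $|\Phi|\le CL\tilde e$ and $|z_{k+1}-z_k|\le C\tilde e$, and $\Phi$ is $C\lambda\sqrt NL\tilde e$-Lipschitz. Moreover $\mathbb E_A\tilde e^2\le C\bar e^2$, whether the ancestors are drawn from $p$ or from $p^{z_k}$. Replacing $z_{k+1}$ by $z_k$ thus costs at most $C\lambda\sqrt NL\,\mathbb E\bar e^2$.

For discrete laws $Q,Q'$, let $\mathrm{Hel}^2(Q,Q')=\sum(\sqrt Q-\sqrt{Q'})^2$. This quantity is subadditive over products. The Cauchy–Schwarz inequality gives

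$$|\mathbb E_Q\Phi-\mathbb E_{Q'}\Phi|\le\mathrm{Hel}(Q,Q')\big(2\mathbb E_Q\Phi^2+2\mathbb E_{Q'}\Phi^2\big)^{1/2}.$$

By (17), $\mathrm{Hel}^2(p,p^{z_k})\le C\bar e^2$, so the $N$-fold products are at distance at most $C\sqrt N\bar e$. Drawing the ancestors from $p^{z_k}$ therefore costs at most $C\sqrt NL\,\mathbb E\bar e^2$.

In the frozen step, $(\mathbf v,A)$ is conditionally independent of the $\xi_j$. By (P4), we may replace each $F_j$ by $f_k(x_j)$ at cost $CL\delta$.

Let $\mathbb Q_{jl}^{ii'}$ be the law of $\mathbf v_A$ in the step frozen at $z$, restricted to the event $\{A_i=j,\ A_{i'}=l\}$. Define

$$\Gamma_{jl}(z,\mathbf u)=\sum_{i\ne i'}\int\Omega_{ii'}(z,\cdot)\,d\mathbb Q_{jl}^{ii'},\qquad\tilde\chi_{jl}=\frac{\Gamma_{jl}-\Gamma_{lj}}{2\mu_j^z\mu_l^z}.$$

Since $f_k(x_j)-f_k(x_l)$ is antisymmetric in $(j,l)$, we have shown that

$$|J_{k+1}(\chi)-J_k(\tilde\chi)|\le C\lambda\sqrt NL(D_k+\delta).\tag{20}$$

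For each $z$, the map $\mathcal T_z:\chi(z,\cdot)\mapsto\tilde\chi(z,\cdot)$ is linear. We now bound its operator norm for the supremum norm.

*Step 2: exchanging seeds.* Fix $i\ne i'$ and $j\ne l$. Let $\mathcal E$ be the event that $A_i=j$, $A_{i'}=l$, and no other ancestor equals $j$ or $l$. For large $N$, its probability is

$$\mathbb E_v\big[p_j^zp_l^z(1-p_j^z-p_l^z)^{N-2}\big]\ge cN^{-2}.$$

Let $\mathbb Q'$ be the law of $\mathbf v_A$ restricted to $\mathcal E$, so that $\mathbb Q'\le\mathbb Q_{jl}^{ii'}$.

On $\mathcal E$, exchange $v_j$ with $v_l$ and $A_i$ with $A_{i'}$. This leaves $\mathbf v_A$ unchanged and preserves the law of $\mathbf v$. Given $\mathbf v$, the probability of the ancestor vector is

$$\prod_nw_{A_n}^z\Big/\Big(\sum_nw_n^z\Big)^N,\qquad w_n^z=\frac{a_k(z,u_n)}{a_{k+1}(z,v_n)}.$$

The exchange preserves $w_j^zw_l^z$, and hence the numerator. It changes the sum $\sum_nw_n^z\ge cN$ by at most $C$, so it changes the denominator by a bounded factor. Therefore $c\,\mathbb Q'\le\mathbb Q_{lj}^{ii'}$, and

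$$|\mathbb Q_{jl}^{ii'}-\mathbb Q_{lj}^{ii'}|\le\mathbb Q_{jl}^{ii'}+\mathbb Q_{lj}^{ii'}-2c\,\mathbb Q'.$$

Integrate the prefactor of $\Omega_{ii'}$, which is at least $cN^{-2}$, and sum over $i\ne i'$. With $\theta$ computed in the frozen step, this gives

$$|\Gamma_{jl}-\Gamma_{lj}|\le\big(2\,\mathbb E_v\mathbb E_A[\theta_j\theta_l]-cN^{-2}\big)\sup|\chi(z,\cdot)|.$$

Lemma 3 applies to the frozen step and gives $\mathbb E_A[\theta_j\theta_l]\le\mu_j^z\mu_l^z(1+C/N)$. Since $\mu_j^z\mu_l^z\le CN^{-2}$, there is $c_0\in(0,1)$ such that $\|\mathcal T_z\|\le1-c_0$ for large $N$.

*Step 3: dependence on $z$.* We can write

$$\int\Omega_{ii'}\,d\mathbb Q_{jl}^{ii'}=\mathbb E_v\Big[p_j^zp_l^z\ \mathbb E_A\big[\Omega_{ii'}\mid A_i=j,\ A_{i'}=l\big]\Big].$$

The quantities $Np_n^z$, $N\mu_n^z$ and $N^2$ times the prefactor of $\Omega_{ii'}$ all lie in $[c,C]$ and are $C$-Lipschitz in $z$. By the Hellinger bound, moving $z$ to $z'$ changes the law of the other $N-2$ ancestors by at most $C\sqrt N|z-z'|$ in total variation. Hence

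$$\|\mathcal T_z-\mathcal T_{z'}\|\le C_1\sqrt N|z-z'|.$$

Neither $c_0$ nor $C_1$ depends on $\lambda$. It follows that $\tilde\chi$ is bounded by $1-c_0$ and has Lipschitz constant at most $((1-c_0)\lambda+C_1)\sqrt N$. Choose $\lambda=\max\{1,2C_1/c_0\}$. Then $\tilde\chi/(1-c_0/2)$ is admissible, and (20) proves the lemma. ∎

### A.7 Proof of Theorem 2(i)

Summing Lemma 6 and using (16) gives $\sum_{k\le T-2}J_k^*\le CN^{3/2}$. By Lemma 5, the resampling errors over the steps $k\le T-2$ therefore sum to at most $CN^{-1/2}$.

By (13) and (16), the propagation errors over these steps sum to at most $C(\kappa N\delta+\kappa\sqrt\delta+1/N)$. The initialization and the last step are covered by (14).

Since $a_T=1$, the output satisfies $\pi_{N,T}(f)=\mathbb E\mu_T(f_T)$, up to the truncation error $C/N$. Thus

$$|\pi_{N,T}(f)-\pi^H(f)|\le C\big(N^{-1/2}+\kappa N\delta+\kappa\sqrt\delta\big).$$

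Finally, $\sqrt\delta\le N^{-1/2}$ if $N\le T$, and $\sqrt\delta\le N\delta$ otherwise. Taking the supremum over $f$ completes the proof. ∎

## Appendix B. Example details

### B.1 Verifying the assumptions

The estimators (8) and (9) have the form $1/\hat m_t=F(\zeta_1,\dots,\zeta_M)$. In both cases $\log F$ and its first three derivatives are bounded, and $F(\zeta,\dots,\zeta)=e^{-V(\zeta)}$. Since $s_t+x$ is also bounded, assumption (b) holds.

Put $g=1/h$. Then $g_t(x)=\tilde g_t(x,\dots,x)$, where $\tilde g_t=P_{t,1}^{\otimes M}F$. The function $\tilde g$ has bounded spatial derivatives up to order three, and it solves the backward equation of $M$ independent OU processes. Restricting that equation to the diagonal gives

$$(\partial_t+\mathcal L_t)g=\frac{\beta_t}2\sum_{i\ne j}\nabla_i\cdot\nabla_j\tilde g,\qquad U=\beta_t\frac{|\nabla g|^2}{g^2}-\frac{(\partial_t+\mathcal L_t)g}g.\tag{21}$$

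Hence (c) holds.

### B.2 Proof of Proposition 1

**(i)** Let $\nabla W_i$ denote the gradient in $x$. For the estimator (8), formula (21) reads

$$U=\frac{\beta_t}{g^2}\Big|\mathbb E\frac{\nabla W_1}{\bar W^2}\Big|^2-\frac{\beta_t}g\Big(1-\frac1M\Big)\mathbb E\frac{\nabla W_1\cdot\nabla W_2}{\bar W^3}.$$

For $r\le3$, replacing $W_1$ and $W_2$ inside $\bar W$ by independent copies changes $\bar W^{-r}$ by $O(1/M)$. Also $\mathbb E\bar W^{-r}=m_t^{-r}+O(1/M)$. Both terms therefore equal $\beta_t|\mathbb E\nabla W_1|^2/m_t^2$, up to an error $O((\mathbb E|\nabla W_1|)^2/M)$. It follows that

$$|U_t(x)|\le\frac CM\big(P_{t,1}|\nabla V|(x)\big)^2.\tag{22}$$

By (11), with $X$ a stationary OU process,

$$\frac{d\pi^H}{d\pi}(x)=\frac Z{\int H_0}\ \mathbb E\Big[e^{-\int_0^1U_t(X_t)dt}\,\Big|\,X_1=x\Big].\tag{23}$$

This density integrates to one against $\pi$, so (22) places it in $[e^{-C/M},e^{C/M}]$. This proves the upper bound.

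For the lower bound, note that at $t=0$,

$$\frac1{h_0}-\frac1{m_0}=\mathbb E\frac{(\bar W-m_0)^2}{m_0^2\bar W}\ge\frac cM\,\mathrm{Var}\,W_1.$$

The variance is positive because $V$ is nonconstant. Since $Z=\int\phi\,m_0$, we get $Z/\int H_0\ge1+c_1/M$, with $c_1>0$ independent of $M$.

Given $X_1=x$, the point $X_t$ has law $P_{t,1}(x,\cdot)$. By (22), the conditional expectation in (23) is at least

$$1-\frac CM\int_0^1P_{t,1}\big[(P_{t,1}|\nabla V|)^2\big](x)\,dt.$$

Since $\alpha_t\ge\alpha_0>0$ and $\nabla V\to0$ at infinity, the integral tends to zero as $|x|\to\infty$ by dominated convergence. Thus $d\pi^H/d\pi\ge1+c_1/(2M)$ outside a ball that does not depend on $M$. This region has positive $\pi$-mass, which proves the lower bound.

**(ii)** Let $B_r$ be the ball of radius $r$ at the origin. Choose a smooth $V\ge0$, supported in $B_r$, with $\pi(B_r)\ge1-r$.

The variable $1-1/\bar W$ lies in $[0,1]$ and vanishes unless some $\zeta_i$ lies in $B_r$. Put $p=\mathbb P(\zeta_1\in B_r)$. A union bound, Gaussian integration by parts and the Cauchy–Schwarz inequality give, for $t<1$,

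$$0\le1-g\le Mp,\qquad|\nabla g|=\frac{\alpha_t}{\sigma_t}\Big|\mathbb E\Big[\big(\bar W^{-1}-1\big)\sum_i\omega_i\Big]\Big|\le\frac{M\sqrt{dp}}{\sigma_t}.$$

Fix $\eta\in(0,1)$ and let $\mathcal R=\{(t,x):t\ge1-\eta,\ |x|\le\eta\}$. Outside $\mathcal R$, either $\sigma_t$ is bounded below or $|\alpha_tx|\ge\alpha_0\eta$. In both cases $p/\sigma_t^2\le C_\eta r^d$ once $r\le\alpha_0\eta/2$, where $C_\eta$ does not depend on $V$.

As $r\to0$, the initial law of (5) therefore tends to $\phi$ in total variation, and $\nabla\log h\to0$ uniformly outside $\mathcal R$. Girsanov's theorem, applied up to the time of entry into $\mathcal R$, gives

$$\limsup_{r\to0}\pi^H(B_r)\le\mathbb P(\text{the stationary OU path enters }\mathcal R).$$

By path continuity, the right side tends to $\mathbb P(X_1=0)=0$ as $\eta\to0$. Since $\pi(B_r)\to1$, the claim follows. ∎

### B.3 Proof of Proposition 2

Put $\hat v=\overline{W^2}/\bar W^2-1$, where $\overline{W^2}=M^{-1}\sum_iW_i^2$. This variable and its $x$-gradient are bounded uniformly in $M$. The estimator (9) equals $\bar W(1+\hat v/M)$, so

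$$\frac1{\hat m_t}=\frac1{\bar W}-\frac{\hat v}{M\bar W}+O(M^{-2}),$$

and the gradient of the remainder is also $O(M^{-2})$.

Let $\bar Y$ be an average of $M$ independent copies of a bounded vector $Y$, and let $F$ be smooth. The third and fourth central moments of $\bar Y$ are $O(M^{-2})$, so Taylor's formula gives

$$\mathbb EF(\bar Y)=F(\mathbb EY)+\frac1{2M}\mathrm{tr}\big(\nabla^2F(\mathbb EY)\,\mathrm{Cov}\,Y\big)+O(M^{-2}).$$

In particular,

$$\mathbb E\frac1{\bar W}=\frac1{m_t}+\frac{\mathrm{Var}\,W_1}{Mm_t^3}+O(M^{-2}),\qquad\mathbb E\frac{\hat v}{\bar W}=\frac{\mathrm{Var}\,W_1}{m_t^3}+O(M^{-1}).$$

Hence $g=1/m+O(M^{-2})$, uniformly in $(t,x)$.

Apply the same expansion to the averages of $W_i$, $W_i^2$ and their gradients. This gives $\nabla g=g^{(0)}+g^{(1)}/M+O(M^{-2})$ uniformly, with continuous coefficients that do not depend on $M$. Integrating along line segments and comparing with the expansion of $g$ shows that $g^{(0)}=\nabla(1/m)$ and $g^{(1)}=0$.

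Thus $\log(h/m)$ and its gradient are $O(M^{-2})$. The initial laws and the drifts of (1) and (5) then differ by $O(M^{-2})$. Girsanov's theorem and Pinsker's inequality finish the proof. ∎

### B.4 Proof of Proposition 3

The expected number of target evaluations is $\mathbb En^*\le1/\varrho$.

Each factor in (10) is $C$-Lipschitz in $x$ and lies in $[0,\vartheta]$, where $\vartheta=(1-2\varrho)/(1-\varrho)<1$. The sum therefore lies in $[1,1/(1-\vartheta)]$ and has Lipschitz constant at most $C\sum_{n\ge1}n\vartheta^{n-1}<\infty$. This gives (b).

By independence,

$$\mathbb E\frac1{\hat m_t}=e^{-V_+}\sum_{n\ge0}\big(1-e^{-V_+}m_t\big)^n=\frac1{m_t}.$$

Hence $h_t=m_t=P_{t,1}e^V$, which satisfies (c) with $\kappa=0$. ∎
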